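\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\I{{\mathcal{I}}}
\def\X{{\mathcal{X}}}
\def\B{{\mathcal{B}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\one{{\mathbf{1}}}

\begin{document}

\title{The Memory Cost of Insensitive Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A load balancer is insensitive if the stationary distribution of its state depends on the job size distribution within each class only through its mean. Comte's token algorithm has this property without knowing any rate, but it stores the release order of all available tokens. With $N$ classes and $\theta$ tokens per class, this takes $\Theta(N\theta\log N)$ bits. We compare this algorithm with all finite-state balancers that observe the types of arrivals and the classes of departures, accept every job they can, and are insensitive for all values of the mean sizes. All of them yield the same distribution of the numbers of jobs. With a single job type, no deterministic one has fewer states than the token algorithm. On the other hand, we give a randomized one that works on every compatibility graph, knows no rate, and stores only $(N-1)\log_2(N\theta)$ bits besides the numbers of jobs. When the rates are unknown and every non-empty set of classes is a job type, this number of bits is asymptotically optimal.
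\end{abstract}

\section{Introduction}

The operator of a server pool rarely knows the distribution of the job sizes. This is the reason for using \emph{insensitive} policies, whose performance can be predicted from averages. The operator may not know the arrival rates either. The load balancer must then make up for the missing information by remembering something about the past, and it is natural to ask how much.

Bonald, Jonckheere and Prouti\`ere \cite{BJP04} characterized the insensitive policies whose decisions depend only on the type of the incoming job and on the current numbers of jobs. These policies are in general randomized, with probabilities computed from the arrival rates; see also \cite{AHW10}. Extending the longest-idle-server rule of \cite{AW12}, Comte \cite{C18} obtained the same performance with a deterministic algorithm that knows no rate. Each class has a fixed number of tokens, and a job takes the compatible token that has waited longest. This algorithm has a memory, namely the release order of the tokens, so it lies outside the family considered in \cite{BJP04}. Could another use of memory give better performance? Could a smaller memory give the same performance?

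In this paper, we study both questions for finite-state balancers that observe the type of each arrival and the class of each departure. We require insensitivity for all values of the mean job sizes. There are $N$ classes, class $i$ holds at most $\ell_i$ jobs, and $L=\ell_1+\dots+\ell_N$. A balancer is \emph{greedy} if it accepts every job it can.

We first show that memory cannot improve the performance of a greedy balancer. Even if insensitivity is required only of the numbers of jobs, their distribution must be that of the token algorithm. With a single job type, rejecting jobs on purpose does no better than lowering the numbers of tokens (Theorem~\ref{th:law}).

Our main results concern the amount of memory, when insensitivity is required of the whole state as in \cite{C18}. The numbers of jobs are not charged to the memory.
\begin{itemize}
\item The token algorithm has $L!/(\ell_1!\cdots\ell_N!)$ memory states. With a single job type, no deterministic greedy insensitive balancer saves even one of them, whether or not it knows the arrival rate (Theorem~\ref{th:det}).
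\item With randomization, $L!/(L-N+1)!$ states are enough, on every compatibility graph and without knowing any rate (Theorem~\ref{th:algo}). The number of bits becomes logarithmic instead of linear in the number of tokens per class.
\item When the rates are unknown and every non-empty set of classes is a job type, this new algorithm is optimal among greedy insensitive balancers in two senses (Theorem~\ref{th:rand}). Its number of bits is asymptotically minimal when the $\ell_i$ are equal. Its number of states is exactly minimal among the balancers that ignore blocked jobs and forget the past when the pool is full.
\end{itemize}

The closest recent work we know is \cite{CDG26}, which proves that several order-based and randomized policies are equivalent. Our results are converses: they apply to balancers that are not assumed to have a product form. The equivalence between insensitivity of a whole state and partial balance is classical \cite{W85,BP02}, but it does not cover Theorem~\ref{th:law}, where only a marginal distribution is insensitive. Lower bounds on the memory of a dispatcher are known for other objectives, namely vanishing delay \cite{GTZ20} and stability \cite{GTZ22}, under symmetry assumptions and limits on the message rate. We know of no earlier one for insensitivity.

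\paragraph*{Organization of the paper}
Section~\ref{sec:pool} recalls the pool model and the token algorithm. Section~\ref{sec:memory} introduces balancers with memory, determines their stationary distribution and treats the deterministic case. Section~\ref{sec:random} presents the randomized algorithm and the matching lower bounds. Two longer proofs are given in the appendices.

\section{Server pools and tokens}
\label{sec:pool}

\subsection{Model}

We use the model of \cite{C18}. The set of classes is $\I=\{1,\dots,N\}$. The vector $x$ of numbers of jobs belongs to $\X=\{x\in\N^N:x\le\ell\}$, where each $\ell_i\ge1$, and $y=\ell-x$ counts the free places. We write $e_i$ for the $i$-th unit vector and
\[
\I(y)=\{i:y_i>0\},\qquad \|y\|=\sum_i y_i,\qquad \binom{\|y\|}{y}=\frac{\|y\|!}{\prod_i y_i!},\qquad a^y=\prod_i a_i^{y_i}.
\]
For a word $t$ over $\I$, the vector $|t|\in\N^N$ counts the occurrences of each class. The cardinality of a set $S$ is $\#S$.

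\paragraph*{Arrivals}
There are finitely many job types. Type-$k$ jobs arrive according to an independent Poisson process of rate $\nu_k>0$, and $\bar\nu=\sum_k\nu_k$. A bipartite graph specifies the classes compatible with each type. Each class is compatible with some type. An incoming job is either assigned to a compatible class with a free place or blocked. For $S\subset\I$, we let $\nu(S)$ be the total rate of the types compatible with at least one class in $S$.

\paragraph*{Service}
The jobs of class $i\in\I(x)$ share equally the service rate
\[
\phi_i(x)=\frac{\Phi(x-e_i)}{\Phi(x)},
\]
where $\Phi$ is a positive function with $\Phi(0)=1$. We set $\phi_i(x)=0$ if $x_i=0$. This covers balanced fairness on any graph between classes and servers, and our results hold for every $\Phi$. The case where class $i$ is a separate processor-sharing server of capacity $\mu_i$ is $\Phi(x)=\mu^{-x}$.

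Job sizes are independent. Those of class $i$ have a common distribution with mean $m_i>0$. Throughout the paper, size distributions are of phase type. This dense family includes the Cox distributions used in \cite{BP02,C18}.

\subsection{Token algorithm}

The algorithm of \cite{C18} stores a word $t$ with $|t|=y$, which lists the available tokens from the oldest to the newest. An incoming job removes the first compatible letter and joins that class. It is blocked if there is none. A class-$i$ departure appends the letter $i$.

\paragraph*{Stationary distribution}
Define
\begin{equation}\label{eq:Lambda}
\Lambda(t_1,\dots,t_n)=\prod_{p=1}^n\frac1{\nu(\{t_1,\dots,t_p\})},
\qquad
\Lambda(y)=\sum_{t:|t|=y}\Lambda(t).
\end{equation}
The second function is characterized by $\Lambda(0)=1$ and
\begin{equation}\label{eq:rec}
\nu(\I(y))\,\Lambda(y)=\sum_{i\in\I(y)}\Lambda(y-e_i),\qquad y\ne0.
\end{equation}
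As shown in \cite{C18}, the stationary probability of $t$ is proportional to $\Phi(x)\Lambda(t)m^x$, so that
\begin{equation}\label{eq:token}
\pi(x)\ \propto\ \Phi(x)\,\Lambda(\ell-x)\,m^x .
\end{equation}

\section{Load balancing with memory}
\label{sec:memory}

\subsection{Model}

A \emph{balancer} has a finite state space $Z$, which is a disjoint union of sets $Z_x$, $x\in\X$, some of which may be empty. Its state is in $Z_x$ when the numbers of jobs are $x$. The state changes only at arrivals and departures, according to the following matrices.
\begin{itemize}
\item $P_{k,i}(z,z')$ is the probability that a type-$k$ job arriving in state $z$ is assigned to class $i$ and that the new state is $z'$. It vanishes if $k$ and $i$ are incompatible.
\item $P_{k,0}(z,z')$ is the probability that this job is blocked and that the new state is $z'$.
\item $D_i(z,z')$ is the probability that a class-$i$ departure in state $z$ leads to $z'$.
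\end{itemize}
We write $A_i=\sum_k\nu_kP_{k,i}$ for $i\in\I\cup\{0\}$, and $A_\sigma=A_{\sigma_1}\cdots A_{\sigma_n}$ for a word $\sigma$. The matrices may depend on the graph, on $\ell$, on $\Phi$ and on the arrival rates. They do not depend on the size distributions or their means.

We assume that the directed graph of possible transitions on $Z$ is strongly connected; otherwise, we restrict the balancer to a closed class. The state $z$ and the numbers of jobs in each phase then form a finite Markov process with a unique stationary distribution $\pi$. Indeed, the pool can empty from every state, and the states of $Z_0$ communicate.

The \emph{memory} of the balancer is $M=\max_x\#Z_x$. It thus stores $\log_2M$ bits in addition to $x$.

\paragraph*{Properties}
A balancer is
\begin{itemize}
\item \emph{insensitive} if the stationary distribution of $z$ is a function of $m\in(0,\infty)^N$ only;
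\item \emph{weakly insensitive} if this holds for the stationary distribution of $x$;
\item \emph{greedy} if it blocks a job only when all compatible classes are full;
\item \emph{deterministic} if all entries of the matrices $P_{k,i}$, $P_{k,0}$ and $D_i$ are $0$ or $1$;
\item \emph{resetting} if $\#Z_\ell=1$ and blocked jobs do not change its state.
\end{itemize}
A (weakly) insensitive balancer is \emph{oblivious} if it has this property for all positive arrival rates, with the same matrices $P_{k,i}$, $P_{k,0}$ and $D_i$. The token algorithm has all these properties, and $\#Z_x=\binom{\|y\|}{y}$.

\subsection{Stationary distribution}

Under a balancer with memory, $x$ need not be a Markov process, and the average assignment rates given $x$ may depend on the size distributions. The next lemma shows that insensitivity nevertheless fixes the dependence on the means. It is proved in Appendix~\ref{app:monomial}.

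\begin{lemma}\label{lem:monomial}
Let $E\subset Z_x$. If $\pi(E)$ and $\pi(Z_0)$ are functions of $m$ only, then $\pi(E)=c\,m^x\,\pi(Z_0)$ for a constant $c$ that does not depend on $m$.
\end{lemma}

\begin{theorem}\label{th:law}
Consider a weakly insensitive balancer.
\begin{enumerate}
\item[(a)] If it is greedy, then the stationary distribution of $x$ is \eqref{eq:token}.
\item[(b)] If there is a single job type, then, for each $m$, its blocking probability is at least $\min_{u\in\X}\beta_u$, where $\beta_u$ is the blocking probability of the token algorithm with $u_i$ tokens of class $i$. If the classes are separate servers, this minimum is $\beta_\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:monomial}, $\pi(x)=\pi(0)\Phi(x)W(x)m^x$, where $W\ge0$ does not depend on $m$. We set $W=0$ outside $\X$. Take exponential sizes, and let $\lambda_i(x)\in[0,\bar\nu]$ be the average rate of assignments to class $i$ given $x$ (zero if $Z_x$ is empty). Equating the probability flows into and out of $Z_x$, and dividing by $\pi(0)\Phi(x)m^x$, we get
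\begin{equation}\label{eq:agg}
W(x)\sum_i\lambda_i(x)-\sum_iW(x+e_i)
=\sum_{i\in\I(x)}\frac{\phi_i(x)}{m_i}\Big(W(x-e_i)\lambda_i(x-e_i)-W(x)\Big).
\end{equation}
The right-hand side vanishes as all means tend to infinity. Since $\sum_i\lambda_i(x)\le\nu(\I(\ell-x))$,
\begin{equation}\label{eq:ineq}
\sum_iW(x+e_i)\le\nu(\I(\ell-x))\,W(x),
\end{equation}
with equality if the balancer is greedy. In that case \eqref{eq:rec} gives $W(x)=W(\ell)\Lambda(\ell-x)$, which proves (a).

For (b), we can now use the decomposition of \cite{BJP04}. By \eqref{eq:ineq}, the numbers $d(u)=W(u)-\bar\nu^{-1}\sum_iW(u+e_i)$ are nonnegative. Downward induction on $x$ and \eqref{eq:rec} give
\[
W(x)=\sum_{u:\,x\le u\le\ell}d(u)\,\Lambda(u-x).
\]
Hence the distribution of $x$ is a mixture of those of the token algorithms with $u$ tokens. By conservation of work, the blocking probability is $1-\bar\nu^{-1}\sum_{x,i}\pi(x)\phi_i(x)/m_i$. It is therefore the same mixture of the $\beta_u$. With separate servers, $1/\beta_u=\sum_{y\le u}\Lambda(y)\mu^ym^{-y}$, which increases with $u$.
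\end{proof}

For example, take $N$ identical servers with a fixed number $\theta$ of places each, and a single job type at load one. Under \eqref{eq:token}, the blocking probability has order $N^{-\theta/(\theta+1)}$ \cite{JP16}. By (b), no finite memory allows a weakly insensitive balancer to do better.

\subsection{Partial balance}

We next derive the classical partial balance criterion \cite{W85} in the form that we need. For a row vector $w$ on $Z$, we let $w_x$ be the vector equal to $w$ on $Z_x$ and to zero elsewhere, with $w_x=0$ if $x\notin\X$.

\begin{proposition}\label{prop:pb}
A balancer is insensitive if and only if there is a positive vector $w$ such that, for all $x\in\X$ and $i\in\I$,
\begin{align}
w_xA_i&=w_{x+e_i},\label{eq:pb1}\\
\bar\nu\,w_x&=w_xA_0+\sum_{j\in\I}w_{x+e_j}D_j.\label{eq:pb2}
\end{align}
In this case, $\pi(z)\propto w(z)\Phi(x)m^x$ for $z\in Z_x$.
\end{proposition}

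\begin{proof}
If the balancer is insensitive, Lemma~\ref{lem:monomial} shows that $\pi$ has the stated form, with $w$ independent of $m$. For exponential sizes, the balance equations read
\[
\bar\nu\,w_x-w_xA_0-\sum_jw_{x+e_j}D_j=\sum_{i\in\I(x)}\frac{\phi_i(x)}{m_i}\big(w_{x-e_i}A_i-w_x\big).
\]
They hold for all $m$, which gives \eqref{eq:pb1} and \eqref{eq:pb2}.

Conversely, assume these equations. Give distinct names to the phases of all classes. For a phase $f$, let $n_f$ be the number of jobs in it. For a job of the corresponding class, let $v_f$ be the mean number of visits to $f$ and $\rho_f$ the mean total work in $f$. We check that $w(z)\Psi(n)$ is a stationary measure, where
\[
\Psi(n)=\Phi(x)\prod_ix_i!\prod_f\frac{\rho_f^{n_f}}{n_f!}.
\]
If $n_f>0$, the flow out of $(z,n)$ due to completions of phase $f$ is $w(z)\Psi(n-e_f)v_f$. By \eqref{eq:pb1} and the traffic equations for $v$, this equals the flow into $(z,n)$ due to a job that starts phase $f$. The remaining outflow is $\bar\nu w(z)\Psi(n)$. The remaining inflow, due to blocked jobs and departures, is $\Psi(n)(w_xA_0+\sum_jw_{x+e_j}D_j)(z)$. The two agree by \eqref{eq:pb2}. Summing over $n$ gives $w(z)\Phi(x)m^x$.
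\end{proof}

The token algorithm satisfies both equations with $w(t)=\Lambda(t)$, by the usual calculation for order-independent queues \cite{K11}. Equation \eqref{eq:pb2} follows from \eqref{eq:Lambda}. For \eqref{eq:pb1}, fix a word $s$ of length $n$ with $|s|_i<\ell_i$. Let $S_p=\{s_1,\dots,s_p\}$ and
\[
T_p=\prod_{1\le q\le p}\frac1{\nu(S_q)}\prod_{p<q\le n}\frac1{\nu(S_q\cup\{i\})},\qquad T_{-1}=0.
\]
The removal of a letter $i$ placed after $s_1,\dots,s_p$ contributes $T_p-T_{p-1}$. These terms, for $p=0,\dots,n$, add up to $T_n=\Lambda(s)$.

\subsection{Deterministic load balancing}

Iterating \eqref{eq:pb1} gives
\begin{equation}\label{eq:burst}
w_xA_\sigma=w_{x+|\sigma|}.
\end{equation}
Thus, in a burst of arrivals with no departure in between, all orders of the same assignments are equally likely. A deterministic balancer must have stored the order in advance.

\begin{theorem}\label{th:det}
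Consider a deterministic insensitive balancer. Let $x\in\X$ and $y=\ell-x$.
\begin{enumerate}
\item[(a)] If there is a single job type and $Z_\ell\ne\emptyset$, in particular if the balancer is greedy, then $\#Z_x\ge\binom{\|y\|}{y}$.
\item[(b)] On any graph, if the balancer is greedy and oblivious, then $\#Z_x\ge\binom{\|y^k\|}{y^k}$ for each type $k$, where $y^k$ is the restriction of $y$ to the classes compatible with $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each word $\sigma$ with $|\sigma|=y$, we have $w_xA_\sigma=w_\ell\ne0$. So there is a state in $Z_x$ from which $\|y\|$ consecutive arrivals are assigned to $\sigma_1,\sigma_2,\dots$ in this order. By determinism, distinct words require distinct states.

(b) Normalize $w_x$ to a probability vector. Let $\nu_k=1$ and let the other rates tend to zero, along a sequence for which this vector has a limit $p$. By \eqref{eq:burst}, the number $pP_{k,\sigma_1}\cdots P_{k,\sigma_n}\one$ is the same for all words with $|\sigma|=y^k$. These numbers sum to one because the balancer is greedy. They are thus positive, and we conclude as in (a).
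\end{proof}

The token algorithm meets the bound (a) for every $x$. It also meets (b) as soon as one type is compatible with all classes.

\section{Randomized token mechanism}
\label{sec:random}

\subsection{Algorithm}

For a word $t$ and a class $i$ that occurs in it, let $h_i$ be the position of the first letter $i$, which we call the \emph{head} of class $i$. A \emph{skeleton} is the set of all words with given counts $y$ and given head positions $h$, provided that this set is non-empty. Since $\{t_1,\dots,t_p\}=\{i:h_i\le p\}$, the weight $\Lambda(t)$ is constant on each skeleton, whatever the arrival rates. The rest of the word can therefore be forgotten and redrawn without knowing these rates. States that record a few distinguished positions and the gaps between them have been used to analyze open queues \cite{VAW12,GR20}. Here we use them to run the balancer.

\paragraph*{Description}
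The \emph{skeleton algorithm} stores $y$ and $(h_i:i\in\I(y))$. At a class-$i$ departure, it sets $h_i=\|y\|+1$ if $y_i=0$, and it then increments $y_i$. An incoming job with no compatible class in $\I(y)$ is blocked and changes nothing. Any other arrival is handled as follows.
\begin{enumerate}
\item Assign the job to the compatible class $i\in\I(y)$ with the smallest head position. Call this position $q$.
\item If $y_i=1$, discard $h_i$. Otherwise, scan in increasing order the positions $p>q$ that hold no head, and stop at $p$ with probability
\begin{equation}\label{eq:stop}
\frac{y_i-1}{c_p},\qquad\text{where }c_p=\sum_{j:\,h_j<p}y_j-(p-1).
\end{equation}
Then set $h_i=p$.
\item Decrement $y_i$ and all head positions larger than $q$.
\end{enumerate}
Step 2 needs only a constant number of additional counters.

\begin{theorem}\label{th:algo}
On every graph, the skeleton algorithm is greedy, resetting, insensitive and oblivious. The stationary distribution of $x$ is \eqref{eq:token}. With $y=\ell-x$, we have
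\begin{equation}\label{eq:count}
\#Z_x=\frac{\|y\|!}{(\|y\|-\#\I(y)+1)!},\qquad\text{so that}\qquad M=\frac{L!}{(L-N+1)!}\le L^{N-1}.
\end{equation}
\end{theorem}

\begin{proof}
Given a skeleton, label the tokens other than the heads and fill the remaining positions from left to right. At position $p$, choose uniformly an unused token whose head precedes $p$. There are $c_p$ candidates, whatever the previous choices. The resulting word is therefore uniform in the skeleton. Step 2 draws the position of its second letter $i$; in particular, this step terminates.

Each transition thus amounts to drawing a uniform word in the skeleton, applying the token algorithm, and keeping the skeleton of the result. Let $w(\alpha)=\sum_{t\in\alpha}\Lambda(t)$. If $P$ is one of the matrices of the token algorithm and $\hat P$ is its counterpart for skeletons, then
\[
w(\alpha)\hat P(\alpha,\alpha')=\sum_{t\in\alpha,\ t'\in\alpha'}\Lambda(t)P(t,t'),
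\]
because $\Lambda$ is constant on $\alpha$. Summing equations \eqref{eq:pb1} and \eqref{eq:pb2} of the token algorithm over each skeleton gives the same equations for $w$. Arrivals lead from any state to the full pool, and departures lead from there to any skeleton. Proposition~\ref{prop:pb} then gives insensitivity and \eqref{eq:token}, for all arrival rates. The algorithm is greedy and resetting by construction.

It remains to count. Let $n=\|y\|$ and $r=\#\I(y)$. By the filling procedure, an injective map $h:\I(y)\to\{1,\dots,n\}$ defines a skeleton if and only if $\sum_{j:h_j\le p}y_j\ge p$ for all $p\le n$. Consider instead the $(n+1)!/(n+1-r)!$ injective maps into $\{1,\dots,n+1\}$. Give position $h_j$ the value $y_j-1$ and each unused position the value $-1$. The values sum to $-1$. By the cycle lemma \cite{DM47}, exactly one of the $n+1$ cyclic shifts of such a sequence has its first $n$ partial sums nonnegative. In this shift the last position is unused, so these shifts are exactly the skeletons. Dividing by $n+1$ gives \eqref{eq:count}.
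\end{proof}

\paragraph*{Numerical values}
The table gives $\log_2M$, rounded up, with $\theta$ tokens per class. The first two rows are the pool sizes evaluated in \cite{C18}.
\begin{center}
\begin{tabular}{rrrr}
\hline
$N$&$\theta$&Token algorithm&Skeleton algorithm\\
\hline
6&6&82&26\\
10&6&178&53\\
100&100&65\,982&1\,315\\
\hline
\end{tabular}
\end{center}

\subsection{Lower bounds}

A randomized balancer needs no memory if the rates are known, or if there is a single job type \cite{BJP04,C18}. A lower bound must therefore involve several types with unknown rates. We consider the \emph{complete pool}, whose types are the non-empty sets $k\subset\I$, with type $k$ compatible with the classes in $k$. An algorithm that accepts arbitrary compatibility constraints has to handle this pool.

\begin{theorem}\label{th:rand}
Consider a greedy, insensitive and oblivious balancer for the complete pool, with $N\ge2$.
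\begin{enumerate}
\item[(a)] If it is resetting, then each set $Z_x$ has at least the size given in \eqref{eq:count}.
\item[(b)] If $\ell_1=\dots=\ell_N=\theta$, then $M\ge L^{N-1}\big/\big(44\ln(e\theta)\big)^N$.
\item[(c)] In all cases, $M\ge N!$. This bound holds even if the balancer is only weakly insensitive for all arrival rates.
\end{enumerate}
\end{theorem}

By (b) and Theorem~\ref{th:algo}, the least number of bits with $\theta$ places per class is
\[
\Big(1-O\Big(\frac{\log\log L}{\log L}\Big)\Big)\,(N-1)\log_2L\qquad\text{as }L=N\theta\to\infty,
\]
uniformly in $N\ge2$ and $\theta\ge1$. By (c), the longest-idle-server rule of \cite{AW12}, which is the case $\theta=1$, has exactly the least possible memory for the complete pool.

Parts (b) and (c) are proved in Appendix~\ref{app:lower}. Part (a) rests on the following lemma, where $\Lambda_\alpha$ denotes the common value of $\Lambda(t)$ on the skeleton $\alpha$.

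\begin{lemma}\label{lem:indep}
In the complete pool, fix $y$ and $i\in\I(y)$. The functions $\nu\mapsto\nu_k\Lambda_\alpha$, where $k\ni i$ and $\alpha$ is a skeleton with counts $y$, are linearly independent.
\end{lemma}

\begin{proof}
Let $u_S=\nu(S)$. Since $u_\I-u_S=\sum_{k\subset\I\setminus S}\nu_k$, M\"obius inversion shows that the $u_S$ with $S\ne\emptyset$ form a basis of the linear forms in $\nu$. We use them as variables. For a skeleton $\alpha$, list the classes $i_1,i_2,\dots$ in the order of their heads, and let $S_r=\{i_1,\dots,i_r\}$. Then $\Lambda_\alpha$ is a monomial in which exactly the variables $u_{S_1},u_{S_2},\dots$ appear, all with negative exponents. This monomial determines $\alpha$.

Suppose that $\sum_\alpha F_\alpha\Lambda_\alpha=0$, where each $F_\alpha$ is a linear combination of the $\nu_k$ with $k\ni i$. If $S$ is not one of the sets $S_r$ of $\alpha$, the monomial $u_S\Lambda_\alpha$ arises from no other pair $(S,\alpha)$. So $F_\alpha$ is a combination of the $u_{S_r}$, or equivalently of the differences $u_{S_r}-u_{S_{r-1}}$, with $u_{S_0}=0$. The rate $\nu_{\{i_r\}}$ occurs in the $r$-th difference and in no other. Hence
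\[
F_\alpha=c_\alpha\,(u_{S_\alpha\cup\{i\}}-u_{S_\alpha}),
\]
where $S_\alpha$ is the set of classes whose heads precede that of $i$.

Give degree $1$ to $u_S$ if $i\in S$, and degree $0$ otherwise. If some $c_\alpha$ is nonzero, the terms of highest degree give a nontrivial relation between monomials $u_{S_\alpha\cup\{i\}}\Lambda_\alpha$. But these monomials are distinct. Indeed, $S_\alpha$ can be read from the monomial as the largest set without $i$ that appears in it, or the empty set if there is none. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rand}(a)]
Normalize $w$ so that $w_\ell$ is the unit mass on the single state of $Z_\ell$. For a word $t$, the probability vector $d_t=w_\ell D_{t_1}\cdots D_{t_n}$ does not depend on $\nu$. Since the balancer is greedy and resetting, $w_xA_0=(\bar\nu-\nu(\I(y)))w_x$. Induction in \eqref{eq:pb2} gives
\[
w_{\ell-y}=\sum_{|t|=y}\Lambda(t)\,d_t.
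\]
Let $\chi(t,k,i)$ be $1$ if the token algorithm in state $t$ assigns type $k$ to class $i$, and $0$ otherwise. Let $t-i$ be $t$ without its first letter $i$. Equation \eqref{eq:pb1}, first for our balancer and then for the token algorithm, yields
\[
\sum_{|t|=y}\sum_{k\ni i}\nu_k\Lambda(t)\,d_tP_{k,i}
=\sum_{|s|=y-e_i}\Lambda(s)\,d_s
=\sum_{|t|=y}\sum_{k\ni i}\nu_k\Lambda(t)\,\chi(t,k,i)\,d_{t-i}
\]
for each $i\in\I(y)$. This holds for all positive rates, so Lemma~\ref{lem:indep} allows us to identify coefficients. Write $d(T)=\sum_{t\in T}d_t$. For the type $k=\I$, which takes the first letter, we obtain
\[
d(T)\,P_{\I,i}=d(\{s:(i,s)\in T\})
\]
whenever $T$ is a skeleton, and hence whenever it is a union of skeletons. The set on the right is again such a union, since $i$ and the skeleton of $s$ determine that of $(i,s)$. Iterating, for a skeleton $\alpha$ and a word $\sigma$ with counts $y$,
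\[
d(\alpha)\,P_{\I,\sigma_1}\cdots P_{\I,\sigma_n}=0\qquad\text{unless }\sigma\in\alpha.
\]
From any state in the support of $d(\alpha)$, a burst of type-$\I$ jobs therefore fills the pool, with probability one, in an order that belongs to $\alpha$. The supports of the vectors $d(\alpha)$ are thus disjoint non-empty subsets of $Z_{\ell-y}$.
\end{proof}

\section{Conclusion}

Among finite-state greedy balancers, insensitivity for all mean sizes leaves no freedom in the distribution of the numbers of jobs. What can vary is the memory. For the complete pool with unknown rates, a deterministic balancer needs as many states as there are token orders. A randomized one only needs the position of the oldest token of each class.

Two questions remain open. We do not know whether the exact count \eqref{eq:count} remains optimal without the resetting assumption when classes have several tokens. We also do not know whether Theorem~\ref{th:det} and parts (a) and (b) of Theorem~\ref{th:rand} extend to weakly insensitive balancers.

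\appendix

\section{Proof of Lemma~\ref{lem:monomial}}
\label{app:monomial}

\paragraph{Outline of the proof}
Fix a class $i$, and give the other classes exponential sizes with fixed means. Let $f(m_i)=\pi(E)/\pi(Z_0)$. We show that $f$ is a polynomial of degree at most $x_i$, and that $f(m_i)=O(m_i^{x_i})$ as $m_i\to0$. Then $f$ is a multiple of $m_i^{x_i}$. As $i$ is arbitrary, the lemma follows.

For the first claim, we add rare long jobs and apply the standard reduction of a Markov process with two time scales \cite{D83}. The balancer may keep some information for as long as these jobs stay. The key point is that this information is organized as a stack, so that the reduced process moves on a tree.

\paragraph{Long jobs}
Fix $a,b>0$ and let $0<\eta<1$. With probability $1-\eta$, a class-$i$ job is \emph{short}, with an exponential size of mean $a/(1-\eta)$. Otherwise it is \emph{long}, with an exponential size of mean $b/\eta$. The mean size is $a+b$ for every $\eta$.

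Let $n$ be the number of long jobs, which we call the \emph{level}. The generator of $(z,n)$ has the form $Q_0+\eta Q_1$. Under $Q_0$, long jobs neither arrive nor leave. At level $n$, the transition graph of $Q_0$ is the subgraph of the balancer's graph induced by the set $Z^n$ of states with at least $n$ class-$i$ jobs.

We call \emph{component} a closed communicating class of $Q_0$. We view it as a subset of $Z$ labeled by its level. The only component of level $0$ is $Z$. For a component $C$, let $q_C$ be its stationary distribution and $\psi_C$ the column vector of probabilities of absorption in $C$, both under $Q_0$. Neither depends on $b$.

\paragraph{Reduced process}
Let $\pi^*$ be a limit point of the stationary distribution $\pi_\eta$ as $\eta\to0$. We have $\pi^*Q_0=0$, so $\pi^*=\sum_Cc_Cq_C$ for a probability vector $c$. Since $Q_0\psi_{C'}=0$, we also have $\pi_\eta Q_1\psi_{C'}=0$. In the limit,
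\[
c\,\bar Q=0,\qquad\text{where }\bar Q(C,C')=q_CQ_1\psi_{C'}.
\]
The terms of $Q_1$ that concern short jobs do not contribute, because they describe moves within $C$, where $\psi_{C'}$ is constant. Hence $\bar Q$ is a generator on the set of components. Arrivals of long jobs move it one level up, at rates that do not depend on $b$. Departures of long jobs move it one level down, at rates proportional to $1/b$. The total downward rate is positive at every level $n\ge1$, so every component leads to the root $Z$.

\paragraph{Tree structure}
Say that a component $C$ of level $n$ is \emph{nested} if there are components $C=C_n\subset C_{n-1}\subset\dots\subset C_0=Z$ of levels $n,n-1,\dots,0$. The inclusions need not be strict. Components of the same level are disjoint, so the nested components form a tree in which $C_{n-1}$ is the parent of $C$.

From a nested component $C$, the reduced process can only move along this tree. After the arrival of a long job, the balancer follows a path in $Z^n$ that starts in $C$. This path stays in $C$, so the component reached is a child of $C$. The departure of a long job is an edge in $Z^{n-1}$ that starts in $C_{n-1}$, so it ends in $C_{n-1}$.

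Since every component leads to the root, $c$ is supported by the tree. Balancing the flows across each edge of the tree gives $c_C=c_Z\gamma_Cb^n$ for $C$ of level $n$, where $\gamma_C$ does not depend on $b$. Only the root meets $Z_0$, and only levels $n\le x_i$ meet $E$. By assumption, $\pi_\eta(E)$ and $\pi_\eta(Z_0)>0$ do not depend on $\eta$. Therefore
\[
f(a+b)=\sum_{n=0}^{x_i}b^n\sum_{\substack{C\text{ nested}\\\text{of level }n}}\gamma_C\,\frac{q_C(E)}{q_Z(Z_0)}.
\]
Thus $f$ is a polynomial of degree at most $x_i$ on $(a,\infty)$ for each $a>0$, and hence on $(0,\infty)$.

\paragraph{Small mean}
Now take exponential sizes and let $m_i\to0$. Let $r_n$ be the probability that there are $n$ class-$i$ jobs. Balancing the flows between $n$ and $n+1$ such jobs gives $r_{n+1}=O(m_ir_n)$.

Next, let $x'\in\X$ with $x'_i=0$, and $j\in\I(x')$. The flow $\pi(x')\phi_j(x')/m_j$ into $Z_{x'-e_j}$ is at most the total flow out of this set. That flow is $O(\pi(x'-e_j))$, because no class-$i$ job is present. By induction, $r_0=O(\pi(Z_0))$. We conclude that $\pi(E)\le r_{x_i}=O(m_i^{x_i}\pi(Z_0))$. \qed

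\section{Proof of Theorem~\ref{th:rand}(b) and (c)}
\label{app:lower}

\paragraph{Assumptions}
Besides greediness, we use only the following property. For each positive rate vector $\nu$, there is a probability vector $p$ on $Z_0$ such that
\begin{equation}\label{eq:star}
pA_\sigma\one=\frac{\Lambda(\ell-|\sigma|)}{\Lambda(\ell)}\qquad\text{for all words $\sigma$ with }|\sigma|\le\ell.
\end{equation}
It follows from \eqref{eq:burst}, since $w_x\one$ is proportional to $\Lambda(\ell-x)$ by Theorem~\ref{th:law}(a).

If the balancer is only weakly insensitive, \eqref{eq:star} still holds for one-letter words. Indeed, \eqref{eq:agg} at $x=e_i$ gives $\lambda_i(0)=W(e_i)+O(m_i)$, and $W(e_i)=\Lambda(\ell-e_i)/\Lambda(\ell)$. We can then take for $p$ a limit point, as $m\to0$, of $\pi$ conditioned on $Z_0$.

\paragraph{Outline of the proof}
Let $\B=(B_1,\dots,B_g)$ be an ordered partition of $\I$ into non-empty blocks, and let $b(i)$ be the index of the block of class $i$. Let $Z_\B$ be the set of states in $Z_0$ that, with probability one, assign each type $k$ to the first block that $k$ meets. We show that, for a family of rates adapted to $\B$, equation \eqref{eq:star} has a solution supported by $Z_\B$. A dimension argument then shows that $Z_\B$ is large. We finally add up over partitions.

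\paragraph{Adapted rates}
Give rate $a_i>0$ to each type $\{i\}$, an additional rate $\varepsilon_j>0$ to each type $B_j$, and rate zero to the other types. Consider independent Poisson processes of rates $a_1,\dots,a_N$. Let $T_j(y)$ be the first time at which process $i$ has at least $y_i$ points for every $i\in B_j$. Then
\begin{equation}\label{eq:laplace}
a^y\Lambda(y)=\prod_{j=1}^g\mathbb E\big[e^{-\varepsilon_jT_j(y)}\big].
\end{equation}
To see this, call the right-hand side $F(y)$. Conditioning on the first point of the processes in $\I(y)$ gives $\nu(\I(y))F(y)=\sum_{i\in\I(y)}a_iF(y-e_i)$. Hence $a^{-y}F(y)$ satisfies \eqref{eq:rec}.

\paragraph{Forcing the order of the blocks}
Fix adapted rates. Multiply the rates within block $j$ by $s^j$, where $s\ge1$, and then add $\eta>0$ to the rate of every type. Let $p$ solve \eqref{eq:star} for these positive rates. Define nonnegative column vectors on $Z_0$ by
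\[
\delta_k=\sum_{i\in k}\Big(b(i)-\min_{j\in k}b(j)\Big)P_{k,i}\one,\qquad \delta=\sum_k\delta_k.
\]
Then $Z_\B$ is the zero set of $\delta$. No job is blocked in an empty pool, so
\[
\sum_k\nu_k\,p\,\delta_k=\sum_ib(i)\,pA_i\one-\sum_k\nu_k\min_{j\in k}b(j).
\]
By \eqref{eq:star}, this quantity is the same for our balancer and for the token algorithm. Now $\delta_k=0$ if $k$ lies within a block, and all other types have rate $\eta$. Dividing by $\eta$ gives
\begin{equation}\label{eq:delta}
p\,\delta=\sum_{|t|=\ell}\frac{\Lambda(t)}{\Lambda(\ell)}\,\delta^{\rm tok}(t),
\end{equation}
where $\delta^{\rm tok}$ is the vector $\delta$ of the token algorithm.

Let $p^{(s)}$ be a limit point of $p$ as $\eta\to0$. By continuity, it satisfies \eqref{eq:star} and \eqref{eq:delta} with $\eta=0$. For $\eta=0$, the system \eqref{eq:star} does not depend on $s$. Indeed, $A_i$ is proportional to $s^{b(i)}$, and $\Lambda(y)$ is proportional to $\prod_is^{-b(i)y_i}$ by \eqref{eq:laplace}.

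As $s\to\infty$, the weight $\Lambda(t)$ has the exact order $s^{-H(t)}$, where
\[
H(t)=\sum_{n=1}^L\max_{q\le n}b(t_q)\ \ge\ \sum_i\ell_i\,b(i).
\]
Equality holds exactly when $t$ is sorted by increasing block index, and $\delta^{\rm tok}(t)=0$ for such words. So $p^{(s)}\delta\to0$. Any limit point of $p^{(s)}$ is supported by $Z_\B$ and solves \eqref{eq:star} for the adapted rates that we fixed. In particular, $Z_\B\ne\emptyset$. This last conclusion uses only one-letter words.

\paragraph{Disjointness}
Let $\B\ne\B'$ have the same sequence of block sizes. For some $j$, the unions $U$ and $U'$ of their first $j$ blocks differ. They have the same size, so we can choose $i\in U\setminus U'$ and $i'\in U'\setminus U$. The type $\{i,i'\}$ is assigned to $i$ in $Z_\B$ and to $i'$ in $Z_{\B'}$. These two sets are therefore disjoint. Taking all blocks of size one proves (c).

\paragraph{Dimension}
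Assume now that all $\ell_i=\theta$. Take adapted rates with $\varepsilon_j=\varepsilon$ and $\sum_{i\in B_j}a_i=1$ for each $j$. Then
\[
A_i=a_i\Big(P_{\{i\},i}+\frac{\varepsilon}{a_i}\,P_{B_{b(i)},i}\Big).
\]
For each $y\in\X$, fix a word with counts $\ell-y$ and expand \eqref{eq:star} for this word, with a solution $p$ supported by $Z_\B$. The vector $F=(a^y\Lambda(y):y\in\X)$ satisfies
\[
F=F(\ell)\sum_{z\in Z_\B}p(z)\sum_{r\in\X}\varepsilon^{\|r\|}a^{-r}\,v_{z,r},
\]
where the vectors $v_{z,r}\in\R^\X$ depend on neither $a$ nor $\varepsilon$. Let $V$ be the span of those with $z\in Z_\B$ and $\|r\|\le g$. Then
\begin{equation}\label{eq:dim}
\dim V\le\binom{N+g}{g}\,\#Z_\B\le4^N\,\#Z_\B.
\end{equation}
We have $F(\ell)\le1$ by \eqref{eq:laplace}. For fixed $a$, the distance from $F$ to $V$ is thus $O(\varepsilon^{g+1})$, however $p$ depends on $\varepsilon$.

Apply the linear map
\[
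(\Delta F)(y)=\sum_{S\subset\I}(-1)^{\#S}F\Big(y+\sum_{i\in S}e_i\Big),\qquad y\in\{0,\dots,\theta-1\}^N.
\]
The $j$-th factor in \eqref{eq:laplace} equals $\varepsilon\int_0^\infty e^{-\varepsilon\tau}\prod_{i\in B_j}\mathbb P(\xi_i(\tau)\ge y_i)\,d\tau$, where $\xi_i(\tau)$ is Poisson with mean $a_i\tau$. Taking differences replaces each inequality by an equality. With $y_{B_j}$ the restriction of $y$ to $B_j$, integration gives
\[
(\Delta F)(y)=\frac{\varepsilon^g\,\kappa(y)\,a^y}{(1+\varepsilon)^{\|y\|+g}},\qquad\kappa(y)=\prod_{j=1}^g\binom{\|y_{B_j}\|}{y_{B_j}}>0.
\]
The distance from $\varepsilon^{-g}\Delta F$ to the subspace $\Delta V$ is $O(\varepsilon)$. Letting $\varepsilon\to0$, we find that $\Delta V$ contains the vector $(\kappa(y)a^y)_y$ for each admissible $a$.

Choose one class in each block, and keep only the $\theta^{N-g}$ coordinates $y$ that vanish on these classes. The other $N-g$ rates $a_i$ range over an open set, on which the corresponding monomials $a^y$ are linearly independent. The restricted vectors therefore span a space of dimension $\theta^{N-g}$. With \eqref{eq:dim}, this gives
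\[
\#Z_\B\ge4^{-N}\theta^{N-g}.
\]

\paragraph{Choice of the partition}
Take $g=\lceil N/\ln(e\theta)\rceil\le N$, with block sizes as equal as possible. The number of ordered partitions with these sizes is the largest of at most $4^N$ multinomial coefficients that sum to $g^N$. It is thus at least $4^{-N}g^N$. Moreover, $(g-1)\ln\theta\le N$, so $\theta^{N-g}\ge e^{-N}\theta^{N-1}$. By disjointness,
\[
M\ge\#Z_0\ge\frac{g^N\theta^{N-g}}{16^N}\ge\frac{N^N\theta^{N-1}}{(16e\ln(e\theta))^N}\ge\frac{L^{N-1}}{(44\ln(e\theta))^N}.
\]
This proves (b). \qed

\end{document}
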